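# Wasserstein DPO Converges at Rate $n^{-1/2}$ for Almost Every Radius, with Sharp Minimax Rates at a Prescribed Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein direct preference optimization (WDPO) guards against preference shift by minimizing the worst-case DPO loss over a ball of radius $\rho$. Xu et al. (2025) bound its parameter estimation error by $O(n^{-1/4})$ for log-linear policies and ask whether a better rate is possible. Under their assumptions, we show that WDPO converges at rate $O(n^{-1/2})$ for almost every radius. The bound is non-asymptotic, has no $\log n$ factor, and has a controlled constant outside any prescribed fraction of radii. We also determine the minimax error at a prescribed radius, jointly in the sample size, dimension, coverage, radius and Wasserstein order $p$. For Lipschitz features, fixed dimension and coverage, and $\rho\le1$, it is of order $n^{-1/2}+\min\{\rho,(\rho^{\min\{p,2\}}/n)^{1/4}\}$, and WDPO attains it. In particular, no estimator beats $n^{-1/4}$ uniformly over instances at a fixed radius.

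## 1 Introduction

Direct preference optimization (DPO; Rafailov et al., 2023) fits a language model to pairwise comparisons collected from one population, and the model is then used by another. Xu et al. (2025) address this mismatch by minimizing the worst-case DPO loss over a Wasserstein ball (WDPO) or a Kullback–Leibler ball (KLDPO) around the data distribution.

Their main theorem bounds the distance between the empirical and population WDPO parameters by $O(n^{-1/4})$. Ordinary DPO achieves $O(n^{-1/2})$, so this guarantee asks for quadratically more preference data. They leave open whether the rate can be improved. We therefore ask:

> *When does distributional robustness slow down the estimation of a DPO policy, and by how much?*

The difficulty is that the robust loss is strongly convex in the policy parameter but need not have any curvature in the multiplier of the transport constraint. A fluctuation of size $n^{-1/2}$ in the data can move this multiplier by a constant. Our contributions are as follows.

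1. **A faster rate under the same assumptions.** The WDPO error is $O(n^{-1/2})$ at almost every radius. Outside a fraction $\alpha$ of radii, robustness adds a dimension-free term of order $1/(\alpha n)$ to the squared-error bound of ordinary DPO (Theorem 1 and Corollary 1).
2. **The minimax rate at a prescribed radius.** For Lipschitz features we prove a radius-dependent upper bound and a matching lower bound for all estimators (Theorems 2 and 3). The rate $n^{-1/2}$ holds uniformly over instances exactly when $\rho=O(n^{-1/2})$.
3. **A contrast with KLDPO.** KLDPO has error $O(n^{-1/2})$, without logarithmic factors, at every radius where its dual temperature is positive (Theorem 4).

## 2 Related Work

**Robust DPO:** The formulation and assumptions below are those of Xu et al. (2025). Mandal et al. (2025) study total variation balls. Jian and Yang (2026) obtain the rate $\tilde O(n^{-1/4})$ for a hierarchical Wasserstein variant. The closest later work is by Sahu and Wells (2025), who report squared error $\tilde O(d/n)$ for WDPO and KLDPO using localized Rademacher complexity. Our lower bound shows that, for WDPO, such a bound must depend on some regularity of the instance beyond boundedness and coverage. Theorem 1 identifies a quantity that suffices, proves that it is automatically finite at almost every radius, and has no $\log n$ factor.

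**Distributionally Robust Learning:** Blanchet et al. (2022) prove strong convexity of the Wasserstein dual for affine decision rules under conditions on the cost and radius. Blanchet and Shapiro (2023) give limit theorems for vanishing radii. Zhang et al. (2021) obtain fast rates for saddle point problems that are also strongly concave in the adversary's variable, which WDPO is not.

**Techniques:** Concentrating the gradient at a population minimizer is the standard argument for non-robust preference learning (Zhu et al., 2023; Chowdhury et al., 2024). Tightening a budget to absorb sampling error is familiar from online linear programming (Agrawal et al., 2014). Square-root stability of minimizers is a classical phenomenon in perturbation analysis (Bonnans and Shapiro, 2000). We also use the covering argument behind the Hardy–Littlewood maximal inequality, and the methods of Le Cam and Assouad (Tsybakov, 2009).

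## 3 Preliminaries

**Notations:** We write $\|\cdot\|$ for the Euclidean norm, $\|u\|_\Sigma^2=u^\top\Sigma u$, and $\sigma$ for the logistic function. The expectation of $f$ under $\mathsf P$ is $\mathsf Pf$. Gradients are taken in $\theta$. The letter $C$ denotes universal constants. For a confidence level $\delta\in(0,1)$ we put $t=\log(10/\delta)$.

**Wasserstein Distance:** Let $(\mathcal Z,\mathsf d)$ be a complete separable metric space of diameter $D<\infty$. The duality argument of Xu et al. also uses a bounded space. For $p\in[1,\infty)$, $\mathsf W_p(\mathsf P,\mathsf Q)^p$ is the minimum of $\mathbb E\,\mathsf d^p(z,z')$ over couplings of $\mathsf P$ and $\mathsf Q$. We call $\rho^p$ the *budget* of the ball of radius $\rho$.

**Preference Data:** An observation $z=(s,a^1,a^2,y)\in\mathcal Z$ consists of a prompt, two responses and a label, with $y=1$ if $a^1$ is preferred and $y=0$ otherwise. Under the nominal law $\mathsf P^o$, the responses are drawn independently from a behavior policy. The label follows the Bradley–Terry model $\Pr(y=1\mid s,a^1,a^2)=\sigma(r^*(s,a^1)-r^*(s,a^2))$. The empirical law of $n$ independent observations is $\mathsf P_n^o$.

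## 4 Distributionally Robust DPO

For a policy $\pi_\theta$, a reference policy $\pi_{\rm ref}$ and $\beta>0$, the DPO loss is
$$
l(z;\theta)=-\log\sigma\Big((2y-1)\beta\Big[\log\frac{\pi_\theta(a^1|s)}{\pi_{\rm ref}(a^1|s)}-\log\frac{\pi_\theta(a^2|s)}{\pi_{\rm ref}(a^2|s)}\Big]\Big).
$$
The WDPO and KLDPO losses are
$$
\mathcal L^{\rm W}(\theta;\rho)=\sup_{\mathsf W_p(\mathsf Q,\mathsf P^o)\le\rho}\mathsf Q\,l(\cdot;\theta),\qquad
\mathcal L^{\rm KL}(\theta;\rho)=\sup_{{\rm KL}(\mathsf Q\|\mathsf P^o)\le\rho}\mathsf Q\,l(\cdot;\theta).
$$
Their minimizers over the parameter set $\Theta$ are $\theta^{\rm W}$ and $\theta^{\rm KL}$. Replacing $\mathsf P^o$ by $\mathsf P^o_n$ gives $\mathcal L_n^{\rm W}$ and $\mathcal L_n^{\rm KL}$, and $\theta_n^{\rm W},\theta_n^{\rm KL}$ denote any of their minimizers. All four parameters depend on $\rho$.

## 5 Theoretical Analysis

We keep the two assumptions of Xu et al.

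**Assumption 1 (Log-linear policy class).** The policies are $\pi_\theta(a|s)\propto\exp\langle\theta,\psi(s,a)\rangle$, where $\psi$ is Borel with $\|\psi\|\le1$, and $\Theta=\{\theta\in\mathbb R^d:\|\theta\|\le B\}$. The reference policy has parameter $\theta_{\rm ref}\in\Theta$.

Let $X(z)=(2y-1)(\psi(s,a^1)-\psi(s,a^2))$ be the signed feature difference.

**Assumption 2 (Coverage).** There are $\lambda,\rho_0>0$ such that $\mathsf Q\,XX^\top\succeq\lambda I$ for every $\mathsf Q$ in the ball of radius $\rho_0$ around $\mathsf P^o$.

Taking traces gives $\lambda\le4/d$. Define
$$
\gamma=\frac{\beta^2e^{4\beta B}}{(1+e^{4\beta B})^2},\qquad K=\log(1+e^{4\beta B}),\qquad G=\beta(1+\beta B),\qquad \mathcal E_n=\frac{\beta^2(d+t)}{\gamma^2\lambda n}.
$$
The constants $\gamma$ and $K$ are those of Xu et al., and $\mathcal E_n$ is the order of the usual squared-error bound for non-robust DPO.

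### 5.1 Estimation Error for WDPO

Let $V(r)=\min_{\theta\in\Theta}\mathcal L^{\rm W}(\theta;r^{1/p})$ be the optimal value at budget $r>0$. It is concave and nondecreasing. Define the *price* $\eta(r)$ to be the left derivative of $V$ for $r\le\rho_0^p$, and zero for $r>\rho_0^p$. With $w(r)=\eta(r)+K/D^p$ and $b=\rho^p$, set
$$
\kappa(\rho)=\max\Big\{1,\ \sup_{r>0,\ r\ne b}\ \frac{b}{|r-b|}\cdot\frac{|w(r)-w(b)|}{\max\{w(r),w(b)\}}\Big\}.
$$
This measures the relative change in price per relative change in budget. It does not depend on $n$ or $\delta$.

**Theorem 1 (Estimation error of $\theta_n^{\rm W}$).** *Let Assumptions 1 and 2 hold for the Wasserstein ball.*

*(i) For every $\rho\in(0,\rho_0]$ and $n\ge1$, with probability at least $1-\delta$,*
$$
\|\theta_n^{\rm W}-\theta^{\rm W}\|^2\le C\Big[\mathcal E_n+\frac K{\gamma\lambda}\min\Big\{\frac{\kappa(\rho)\,t}n,\ \sqrt{\frac tn}\Big\}\Big].
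$$

*(ii) For every $\rho_1\in(0,\rho_0)$ and $M\ge2$,*
$$
\int_{\rho_1}^{\rho_0}\mathbf 1\{\kappa(\rho)>M\}\,\frac{d\rho}\rho\le\frac6M\log\Big(1+\frac{2D}{\rho_1}\Big).
$$

*In particular, $\|\theta_n^{\rm W}-\theta^{\rm W}\|=O_P(n^{-1/2})$ for Lebesgue-almost every $\rho\in(0,\rho_0]$.*

*Proof sketch.* We apply the population adversary's optimal transport plan to the sample. The transported points are again independent, so the non-robust argument applies to them. However, their empirical transport cost misses the budget by about $n^{-1/2}$. We therefore use two plans, optimal for a slightly smaller and a slightly larger budget, and choose between them according to the empirical multiplier. What we lose is the gap between $V$ and its tangent line. This gap is quadratic in the change of budget when $\kappa(\rho)<\infty$. Since the price is monotone, a maximal inequality gives (ii). The full proof is in Appendix B.

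**Corollary 1 (Most radii).** *Under the same assumptions, let $\alpha\in(0,1)$. There is a set of radii, independent of $n$ and $\delta$, that fills at least a fraction $1-\alpha$ of $[\rho_0/2,\rho_0]$. At each radius in this set, with probability at least $1-\delta$,*
$$
\|\theta_n^{\rm W}-\theta^{\rm W}\|^2\le\frac{C\beta^2}{\gamma^2\lambda n}\Big(d+\frac t\alpha\log\Big(2+\frac D{\rho_0}\Big)\Big).
$$

*Proof.* Apply Theorem 1 with $\rho_1=\rho_0/2$ and $M=12\alpha^{-1}\log(2+4D/\rho_0)$, and use $K\le\beta^2/\gamma$. ∎

**Remark 1.** The set need not be known. If $\rho$ is drawn uniformly from $[\rho_0/2,\rho_0]$, independently of the data, the bound holds for the target at the drawn radius with probability at least $1-\alpha-\delta$.

**Remark 2.** Theorem 1 implies the bound of Xu et al. at every radius, up to a universal constant. Indeed, the squared error is at most $4B^2$, and
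$$\min\{4B^2,\mathcal E_n\}\le2B\sqrt{\mathcal E_n}\le \frac{CK}{\gamma\lambda}\sqrt{t/n}.$$
Their proof uses a concentration bound for a fixed parameter and multiplier at data-dependent values. Our proof does not need that step.

The size of $\rho$ is meaningful only once the metric is tied to the features. The next assumption does this. Any other Lipschitz constant can be absorbed by rescaling $\mathsf d$ and $\rho$.

**Assumption 3 (Lipschitz features).** $\|X(z)-X(z')\|\le\mathsf d(z,z')$ for all $z,z'$.

**Theorem 2 (Dependence on the radius).** *Let Assumptions 1–3 hold and put $q=\min\{p,2\}$. For every $\rho\in(0,\rho_0]$, with probability at least $1-\delta$,*
$$
\|\theta_n^{\rm W}-\theta^{\rm W}\|^2\le C\Big[\mathcal E_n+\min\Big\{\frac{G^2\rho^2}{\gamma^2\lambda^2},\ \frac K{\gamma\lambda}\sqrt{\frac{\rho^qt}n}\Big\}\Big].
$$

To state the converse, fix $\beta=1$, $B=2$ and $\theta_{\rm ref}=0$. A *design* is a triple $(\mathcal Z,\mathsf d,\psi)$ satisfying Assumptions 1 and 3. Define
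$$
\mathfrak M=\sup_{\rm design}\ \inf_{\tilde\theta}\ \sup_{\mathsf P^o}\ \mathbb E\|\tilde\theta-\theta^{\rm W}\|^2.
$$
The infimum is over all estimators based on $n$ observations, which may use the design and all problem parameters. The inner supremum is over nominal laws satisfying Assumption 2 with $\rho_0=\rho$.

**Theorem 3 (Minimax rate).** *Let $p\ge1$, $\rho>0$, $n\ge1$, $d\ge2$ and $0<\lambda\le1/(8d)$. Put $\bar\rho=\min\{\rho,1\}$. Up to universal constants,*
$$
\mathfrak M\asymp\min\Big\{1,\ \frac d{\lambda n}+\min\Big\{\frac{\bar\rho^2}{\lambda^2},\ \frac1\lambda\sqrt{\frac{\bar\rho^{\,q}}n}\Big\}\Big\},
$$
*and $\theta^{\rm W}_n$ attains this rate.*

*Proof sketch.* We construct two prompt distributions that $n$ samples cannot reliably distinguish. Under one, the adversary runs out of budget while profitable moves remain, so the price is high. Under the other, it runs out of these moves first, so the price is low. A separate prompt has two possible destinations of almost equal cost, and they push the parameter in opposite directions. The price determines how the adversary divides the mass between them. At a fixed radius, a cost difference of order $n^{-1/2}$ moves the minimizer by order $n^{-1/4}$. The full proof is in Appendix C.

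**Remark 3.** For $d=2$ and fixed $\lambda,\rho$, the $n^{-1/4}$ lower bound uses eight prompts, two responses, a well-specified linear reward and a diameter bounded independently of $n$. Hence no better exponent holds with a constant depending only on $\beta,B,d,\lambda,p,\rho$ and a bound on $D$.

### 5.2 Estimation Error for KLDPO

The KLDPO loss has the dual form (Hu and Hong, 2013)
$$
\mathcal L^{\rm KL}(\theta;\rho)=\inf_{\tau>0}\big\{\tau\rho+\tau\log\mathsf P^oe^{l(\cdot;\theta)/\tau}\big\}.\tag{1}
$$
The analysis of Xu et al. takes the optimal temperature to be bounded away from zero. We need a positive temperature only at the population minimizer.

**Theorem 4 (Estimation error of $\theta_n^{\rm KL}$).** *Let Assumptions 1 and 2 hold for the KL ball, and let $\rho\in(0,\rho_0]$. Suppose that for $\theta=\theta^{\rm KL}$ the infimum in (1) is attained at $\tau>0$. With probability at least $1-\delta$,*
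$$
\|\theta_n^{\rm KL}-\theta^{\rm KL}\|^2\le\frac{Ce^{8K/\tau}\beta^2\,t}{\gamma^2\lambda^2n}.
$$

**Remark 4.** Sahu and Wells (2025) report this exponent of $n$ up to logarithms. We give a short proof without logarithms in Appendix D, to show that the exceptional radii of WDPO have no counterpart for KLDPO at positive temperature.

## 6 Conclusions

Under the original assumptions, WDPO has the same $n^{-1/2}$ rate as ordinary DPO at almost every radius. Slower convergence can occur only where the price of transport changes abruptly with the budget. At a prescribed radius, the resulting worst-case loss is unavoidable, and WDPO is minimax optimal.

## A Useful Technical Results

### A.1 The Loss

Under Assumption 1, $l(z;\theta)=\ell(X(z);\theta)$, where $\ell(x;\theta)=\log(1+e^{-\beta\langle\theta-\theta_{\rm ref},x\rangle})$. For $\|x\|,\|x'\|\le2$ and $\theta\in\Theta$, differentiation gives
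$$
0\le\ell\le K,\qquad|\langle\nabla\ell(x;\theta),u\rangle|\le\beta|\langle x,u\rangle|,\qquad\nabla^2\ell(x;\theta)\succeq\gamma xx^\top,\tag{2}
$$
$$
|\ell(x;\theta)-\ell(x';\theta)|\le K\|x-x'\|,\qquad\|\nabla\ell(x;\theta)-\nabla\ell(x';\theta)\|\le G\|x-x'\|.\tag{3}
$$
We also have $4\beta B\le K\le\beta^2/\gamma$.

### A.2 Wasserstein Theory

Let $f_{\theta,\eta}(z)=\sup_{z'}\{l(z';\theta)-\eta\,\mathsf d^p(z,z')\}$ for $\eta\ge0$. Then $l(z;\theta)\le f_{\theta,\eta}(z)\le K$. Since $D<\infty$, this function is continuous in $(z,\theta,\eta)$, and Lipschitz in $(\theta,\eta)$ uniformly in $z$.

**Lemma 1 (Gao and Kleywegt, 2023, Theorem 1).** *For every law $\mathsf P$ on $\mathcal Z$ and every $r>0$,*
$$
\sup_{\mathsf W_p(\mathsf Q,\mathsf P)^p\le r}\mathsf Q\,l(\cdot;\theta)=\min_{\eta\ge0}\{\eta r+\mathsf Pf_{\theta,\eta}\}.
$$

### A.3 Concentration Results

We use three standard facts about the average of $n$ i.i.d. variables (Boucheron et al., 2013; Tropp, 2012).

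- *Bernstein.* If real variables lie in an interval of length $M$ and have variance at most $v$, each one-sided deviation is at most $\sqrt{2vt/n}+Mt/n$ with probability at least $1-e^{-t}$.
- *Bounded vectors.* If vectors have norm at most $M$ and $t\ge1$, the deviation has norm at most $CM\sqrt{t/n}$ with probability at least $1-e^{-t}$.
- *Matrix Chernoff.* If positive semidefinite $d\times d$ matrices have mean $I$ and norm at most $M$, their average is $\succeq I/2$ with probability at least $1-de^{-n/(8M)}$.

**Lemma 2.** *Let $x_1,\dots,x_n$ be i.i.d. with $\|x_i\|\le2$ and $\Sigma=\mathbb Ex_ix_i^\top\succeq\lambda I$. Fix $\theta\in\Theta$ and let $n\ge32(d+t)/\lambda$. With probability at least $1-2e^{-t}$,*
$$
\frac1n\sum_ix_ix_i^\top\succeq\frac\Sigma2,\qquad\xi:=\Big\|\frac1n\sum_i\nabla\ell(x_i;\theta)-\mathbb E\nabla\ell(x_1;\theta)\Big\|_{\Sigma^{-1}}\le C\beta\sqrt{\frac{d+t}n}.
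$$

*Proof.* The first claim is the matrix Chernoff bound for $\Sigma^{-1/2}x_ix_i^\top\Sigma^{-1/2}$, with $M=4/\lambda$. For a unit vector $u$, (2) shows that $\langle u,\Sigma^{-1/2}\nabla\ell\rangle$ has second moment at most $\beta^2$ and absolute value at most $2\beta/\sqrt\lambda$. Apply Bernstein's inequality on a $\frac12$-net of the sphere with at most $5^d$ points. With $t'=t+d\log5$, this gives $\xi\le2\beta\sqrt{2t'/n}+8\beta t'/(\sqrt\lambda\,n)$. The claim follows because $t'\le\lambda n$. ∎

## B Proof of WDPO Sample Complexity

If $n<32(d+t)/\lambda$, then $\mathcal E_n\ge\beta^2/(32\gamma^2)\ge B^2/2$, and the error bounds are trivial. We therefore assume $n\ge32(d+t)/\lambda$. Write $b=\rho^p$ and $b_0=\rho_0^p$.

### B.1 Optimal Plans and Prices

Fix a center $\mathsf P$ and a budget $r>0$. Consider the laws of $(z,X(z'),\mathsf d^p(z,z'))$, where $z\sim\mathsf P$ and $\mathbb E\,\mathsf d^p(z,z')\le r$. Let $\mathcal T_r(\mathsf P)$ be their weak closure. We call its elements *plans* and denote their coordinates by $(z,x,c)$.

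Every plan $\mathsf T$ has first marginal $\mathsf P$ and satisfies $\mathsf Tc\le r$. By continuity of $f$, every point of its support satisfies
$$
\ell(x;\theta)-\eta c\le f_{\theta,\eta}(z)\quad\text{for all }\theta\in\Theta,\ \eta\ge0.\tag{4}
$$

The set $\mathcal T_r(\mathsf P)$ is convex. It is compact by Prokhorov's theorem, since the first marginal is fixed and $(x,c)$ is bounded. The robust loss equals $\max_{\mathsf T}\mathsf T\ell(x;\theta)$. This payoff is continuous, convex in $\theta$ and affine in $\mathsf T$. By Sion's (1958) minimax theorem, every robust minimizer forms a saddle point with some plan.

Now take $\mathsf P=\mathsf P^o$. Lemma 1 gives $V(r)=\min_{\eta\ge0}\{\eta r+H(\eta)\}$, where $H(\eta)=\min_\theta\mathsf P^of_{\theta,\eta}$ is continuous. Thus $V$ is concave and nondecreasing, with values in $[0,K]$. The price $\eta(r)$ is therefore nonincreasing, left-continuous and at most $K/r$.

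**Lemma 3.** *For $0<r\le b_0$, the population minimizer $\theta_r$ at budget $r$ is unique. There is a plan $\mathsf T_r\in\mathcal T_r(\mathsf P^o)$ with the following properties.*

1. *$\Sigma_r:=\mathsf T_rxx^\top\succeq\lambda I$, and $\theta_r$ minimizes $\mathsf T_r\ell(x;\cdot)$ over $\Theta$, with value $V(r)$.*
2. *$V(r)=\eta(r)r+\mathsf P^of_{\theta_r,\eta(r)}$.*
3. *$\eta(r)(r-\mathsf T_rc)=0$, and (4) is $\mathsf T_r$-almost surely an equality at $(\theta_r,\eta(r))$. In particular,*
$$
\eta(r)c\le\ell(x;\theta_r)-l(z;\theta_r)\le K\quad\mathsf T_r\text{-almost surely}.\tag{5}
$$

*Proof.* Take a saddle point $(\theta_r,\mathsf T_r)$. Assumption 2 passes to weak limits, which gives property 1. By (2), the robust loss at $\theta$ is at least $\mathsf T_r\ell(x;\theta)\ge V(r)+\frac{\gamma\lambda}2\|\theta-\theta_r\|^2$. This gives uniqueness.

Let $r_j\uparrow r$, and let $\eta_j$ minimize $\eta r_j+H(\eta)$. Then $\eta_j$ is a supergradient of $V$ at $r_j$, so $\eta_j\to\eta(r)$. By continuity, $V(r)=\eta(r)r+H(\eta(r))$. Any $\theta$ attaining $H(\eta(r))$ has robust loss at most $V(r)$, so it equals $\theta_r$. This proves property 2.

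Finally,
$$
0=\eta(r)(r-\mathsf T_rc)+\mathsf T_r\big[f_{\theta_r,\eta(r)}(z)-\ell(x;\theta_r)+\eta(r)c\big].
$$
The first term and the integrand are nonnegative, so both vanish. ∎

### B.2 A Comparison Inequality

Write $\theta^*=\theta_b$, $\eta^*=\eta(b)$ and $\hat\theta=\theta_n^{\rm W}$. Let $\hat\eta$ attain the minimum in Lemma 1 for $\mathsf P_n^o$, $\hat\theta$ and budget $b$. Define the tangent gap
$$
\Gamma(r)=V(b)+\eta^*(r-b)-V(r)\ge0.
$$

For a deterministic $r\le b_0$, extend each observation $z_i$ to a triple $(z_i,x_i,c_i)$ by sampling independently from the conditional law of $\mathsf T_r$ given $z_i$. The triples are i.i.d. with law $\mathsf T_r$, and they are used only in the analysis. Let $\hat{\mathsf T}$ be their empirical law, and put
$$
\bar c_r=\hat{\mathsf T}c,\qquad N(r)=\big[(\eta^*-\hat\eta)(b-\bar c_r)\big]_+.
$$

**Lemma 4.** *Fix $r\in(0,b_0]$ with $\eta(r)\ge\eta^*/2$. With probability at least $1-3e^{-t}$,*
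$$
\|\hat\theta-\theta^*\|^2\le C\Big[\mathcal E_n+\frac{\Gamma(r)+N(r)}{\gamma\lambda}\Big].
$$

*Proof.* Define
$$
S=f_{\theta^*,\eta^*}(z)-\ell(x;\theta^*)+\eta^*c,\qquad U=\ell(x;\theta^*)-\ell(x;\theta_r).
$$
By (4) and (5), $0\le S\le3K$ and $-K\le S+U\le3K$ almost surely. Lemma 1 and (4) give
$$
\hat{\mathsf T}\ell(x;\hat\theta)+\hat\eta(b-\bar c_r)\le\mathcal L_n^{\rm W}(\hat\theta;\rho)\le\mathcal L_n^{\rm W}(\theta^*;\rho)\le\hat{\mathsf T}\ell(x;\theta^*)+\hat{\mathsf T}S+\eta^*(b-\bar c_r).
$$
Consequently,
$$
\hat{\mathsf T}[\ell(x;\hat\theta)-\ell(x;\theta_r)]\le\hat{\mathsf T}(S+U)+N(r).\tag{6}
$$

We first bound the right side. By Lemma 3,
$$
\mathsf T_r(S+U)=V(b)-\eta^*b+\eta^*\mathsf T_rc-V(r)\le\Gamma(r).
$$
Optimality of $\theta_r$ and (2) then give
$$
\frac\gamma2\|\theta^*-\theta_r\|_{\Sigma_r}^2\le\mathsf T_rU\le\Gamma(r).\tag{7}
$$
Hence $\mathsf T_rU^2\le\beta^2\|\theta^*-\theta_r\|^2_{\Sigma_r}\le(2\beta^2/\gamma)\mathsf T_rU$. Also $\mathsf T_rS^2\le3K\,\mathsf T_rS$, so $\mathsf T_r(S+U)^2\le6\beta^2\Gamma(r)/\gamma$. By Bernstein's inequality, with probability at least $1-e^{-t}$,
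$$
\hat{\mathsf T}(S+U)\le2\Gamma(r)+\frac{7\beta^2t}{\gamma n}.
$$

For the left side of (6), apply Lemma 2 at $\theta_r$ and put $u=\hat\theta-\theta_r$. Since $\langle\mathsf T_r\nabla\ell(x;\theta_r),u\rangle\ge0$, the left side is at least
$$
\frac\gamma4\|u\|_{\Sigma_r}^2-\xi\|u\|_{\Sigma_r}\ge\frac\gamma8\|u\|_{\Sigma_r}^2-\frac{2\xi^2}\gamma.
$$
Combine these two bounds with (7), the triangle inequality and $\Sigma_r\succeq\lambda I$. ∎

In each of the next two subsections we choose two deterministic budgets, one for the case $\hat\eta\le\eta^*$ and one for $\hat\eta>\eta^*$. For each budget we use Lemma 4 and one tail bound on $\bar c_r$. All these events hold together with probability at least $1-8e^{-t}\ge1-\delta$. It therefore does not matter that the case depends on the data.

### B.3 A Bound at Every Radius

Suppose that $\mathsf T_r(\eta(r)c)^2\le\nu^2$ for all $r\le b$. We show that, with probability at least $1-\delta$,
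$$
\|\hat\theta-\theta^*\|^2\le C\Big[\mathcal E_n+\frac\nu{\gamma\lambda}\sqrt{\frac tn}\Big].\tag{8}
$$
Put $\omega=\nu\sqrt{2t/n}+Kt/n$. For fixed $r\le b$, Bernstein's inequality bounds each one-sided deviation of $\eta(r)\bar c_r$ from its mean $\eta(r)r$ by $\omega$.

*Case $\hat\eta\le\eta^*$.* Take $r=b$. Then $\Gamma(b)=0$ and $N(b)\le\eta^*(b-\bar c_b)_+\le\omega$.

*Case $\hat\eta>\eta^*$.* If some $r\in(0,b)$ satisfies $V(b)-V(r)=\omega$, take this $r$. Concavity gives $\eta(r)(b-r)\ge\omega$, so the deviation bound yields $\bar c_r\le b$.

Otherwise, by continuity, $V(b)-V(r)<\omega$ for all $r\in(0,b)$. Take $r=be^{-t}$. Markov's inequality gives $\bar c_r\le b$ with probability at least $1-e^{-t}$. With either choice, $N(r)=0$ and $\Gamma(r)\le\omega$.

Lemma 4 now proves (8), because $Kt/(\gamma\lambda n)\le\mathcal E_n$. By (5) we may always take $\nu=K$. This gives the $\sqrt{t/n}$ bound in Theorem 1(i).

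### B.4 The Fast Bound

Assume $\kappa=\kappa(\rho)<\infty$ and put $a=Kt/n$. By (5) and $c\le D^p$, we have $w(r)c\le2K$ under $\mathsf T_r$. Thus $\mathsf T_rc^2\le2Kr/w(r)$, and Bernstein's inequality bounds each one-sided deviation of $\bar c_r$ by
$$
e(r)=2\sqrt{ar/w(r)}+2a/w(r).
$$
In each case we find a budget with $\Gamma(r)+N(r)\le C\kappa a$.

*Case $\hat\eta>\eta^*$.* If some $r\in(0,b)$ satisfies $\Gamma(r)=16\kappa a$, take this $r$. Concavity and the definition of $\kappa$ give
$$
16\kappa a\le(\eta(r)-\eta^*)(b-r)\le\min\Big\{w(r)(b-r),\ \frac{\kappa w(r)(b-r)^2}b\Big\}.
$$
Hence $e(r)\le(b-r)/2+(b-r)/8$, so $\bar c_r\le b$ and $N(r)=0$. If there is no such $r$, then $\Gamma<16\kappa a$ on $(0,b)$, and we take $r=be^{-t}$ as before.

*Case $\hat\eta\le\eta^*$.* Put $v=8a/w(b)$, $\epsilon=2\sqrt{vb}$ and $r'=b+\epsilon$. By the definition of $\kappa$,
$$
(\eta^*-\eta(r'))\,\epsilon\le\kappa w(b)\epsilon^2/b=32\kappa a.\tag{9}
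$$

If $\eta(r')\le\eta^*/2$, then $\eta^*\epsilon\le64\kappa a$. Take $r=b$. We have $\Gamma(b)=0$ and $N(b)\le\eta^*e(b)\le\eta^*\epsilon+2a\le66\kappa a$.

If $\eta(r')>\eta^*/2$, then $\eta(r')>0$. Hence $r'\le b_0$ and $\mathsf T_{r'}c=r'$. Take $r=r'$. Concavity and (9) give $\Gamma(r')\le32\kappa a$. Since $w(r')\ge w(b)/2$,
$$
e(r')\le\sqrt{vb}+\sqrt{v\epsilon}+v/2\le\epsilon+v.
$$
Therefore $b-\bar c_{r'}\le v$, and $N(r')\le\eta^*v\le8a$.

Lemma 4 gives the $\kappa t/n$ bound. Which of the two bounds is smaller does not depend on the data, so Theorem 1(i) follows. ∎

### B.5 The Exceptional Radii

The function $\kappa$ is Borel, because left-continuity of $w$ lets us restrict its supremum to rational $r$. Put $b_1=\rho_1^p$. Let $\mathsf m$ be the Stieltjes measure of the nondecreasing function $u\mapsto-\log w(e^u)$ on $J=(\log(b_1/2),\infty)$. Since $\eta(r)\le K/r$,
$$
\mathsf m(J)\le\log(1+2D^p/b_1)\le p\log(1+2D/\rho_1).
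$$

Suppose $\rho\ge\rho_1$ and $\kappa(\rho)>M\ge2$. Then some $r\ne b$ satisfies
$$
\frac{|w(r)-w(b)|}{\max\{w(r),w(b)\}}>M\frac{|r-b|}b.
$$
The left side is at most $1$, so $|r-b|<b/2$. The left side is also at most $|\log w(r)-\log w(b)|$, while the right side is at least $\frac M2|\log r-\log b|$. Slightly enlarging the interval between $\log r$ and $\log b$ gives an open interval $I\subset J$ that contains $\log b$ and has $\mathsf m(I)>M|I|/2$.

Any compact set of such points $\log b$ is covered by finitely many of these intervals. Choosing greedily by length gives a disjoint subfamily whose threefold enlargements still cover it. Its Lebesgue measure is therefore at most $6\,\mathsf m(J)/M$. Inner regularity and $\log b=p\log\rho$ prove Theorem 1(ii). Letting $M\to\infty$ and then $\rho_1\to0$ shows that $\kappa<\infty$ almost everywhere. ∎

### B.6 Proof of Theorem 2

Under Assumption 3, $\|x-X(z)\|\le c^{1/p}$ on the support of every plan. By (3) and (5), $\eta(r)c\le K\min\{1,c^{1/p}\}$ under $\mathsf T_r$. For $r\le b$, Jensen's inequality gives
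$$
\mathsf T_r(\eta(r)c)^2\le K^2\,\mathsf T_rc^{q/p}\le K^2\rho^q.
$$
Thus (8) holds with $\nu=K\rho^{q/2}$.

For the other bound, let $\bar\theta$ minimize $\mathsf P^ol$ and put $\Sigma=\mathsf P^oXX^\top$. Work on the event of Lemma 2 for the vectors $X(z_i)$ at $\bar\theta$. Let $\mathsf P$ be either $\mathsf P^o$ or $\mathsf P_n^o$. Let $(\theta,\mathsf T)$ be a saddle point for this center at budget $b$, and put $u=\theta-\bar\theta$.

By (3), $\|\mathsf T\nabla\ell(x;\theta)-\mathsf P\nabla l(z;\theta)\|\le G\rho$. Optimality of $\theta$ and of $\bar\theta$ gives
$$
\langle\mathsf P\nabla l(z;\theta),u\rangle\le G\rho\|u\|,\qquad\langle\mathsf P\nabla l(z;\bar\theta),u\rangle\ge-\xi\|u\|_\Sigma.
$$
Subtracting and using (2), we obtain $\frac\gamma2\|u\|_\Sigma^2\le(G\rho/\sqrt\lambda+\xi)\|u\|_\Sigma$. Hence both $\theta^{\rm W}$ and $\theta_n^{\rm W}$ lie within $2G\rho/(\gamma\lambda)+C\sqrt{\mathcal E_n}$ of $\bar\theta$. ∎

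## C Proof of the Minimax Rate

For the upper bound, integrate the tail bounds of Theorem 2 when $\rho\le1$ and of Theorem 1 when $\rho>1$. The squared error is also at most $16$. It remains to prove that $\mathfrak M$ is at least a universal multiple of each of
$$
\min\Big\{1,\frac d{\lambda n}\Big\}\qquad\text{and}\qquad\Delta^2:=\min\Big\{1,\frac{\bar\rho^2}{\lambda^2},\frac1\lambda\sqrt{\frac{\bar\rho^{\,q}}n}\Big\}.
$$

Both constructions have responses $\{0,1\}$, the uniform behavior policy, and finitely many prompts $s=(u,\zeta)\in\mathbb R^d\times\mathbb R$ with $\|u\|\le1$. We set $\psi(s,a)=au$ and $r^*=\langle\theta^o,\psi\rangle$. Then $X(z)=\iota u$, where $\iota=(2y-1)(a^1-a^2)$. Given $s$, we have $\iota=0$ with probability $1/2$, and $\iota=\pm1$ with probability $\sigma(\pm\langle\theta^o,u\rangle)/2$. The nominal loss is minimized at $\theta^o$.

For a parameter $R\ge2$, the metric is
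$$
\mathsf d(z,z')=\|s-s'\|+R\,\mathbf 1\{z\text{ and }z'\text{ differ in }(a^1,a^2,y)\}.
$$
It satisfies Assumption 3. Since $\mathcal Z$ is finite, every plan comes from a coupling.

The loss is $\phi(\langle\theta,X\rangle)$ with $\phi(g)=\log(1+e^{-g})$. On the relevant range $[-2,2]$,
$$
1/9\le-\phi'\le1,\qquad1/10\le\phi''\le1/4,\qquad\max\phi-\min\phi=2.
$$
Put $L=\sqrt{8d\lambda}\le1$. We use the following consequence of first-order optimality. If $F$ is $\mu$-strongly convex and $\|\nabla F-\nabla\tilde F\|\le\epsilon$ on $\Theta$, then their minimizers over $\Theta$ are within $\epsilon/\mu$.

### C.1 The Parametric Term

Draw the prompt uniformly from $(Le_j,jR)$, $1\le j\le d$, so that $\mathsf P^oXX^\top=4\lambda I$. Let $\theta^o\in\{\pm\tau\}^d$, where $\tau^2=\min\{1/d,1/(4\lambda n)\}$. A feasible coupling moves mass at most $(\rho/R)^p$. For large enough $R$, Assumption 2 therefore holds and $\|\theta^{\rm W}-\theta^o\|\le\tau/2$ for every sign pattern.

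Changing one sign changes the law of the sample by KL divergence
$$
\frac n{2d}L\tau\tanh(L\tau/2)\le2n\lambda\tau^2\le1/2.
$$
By Pinsker's inequality, the total variation distance is at most $1/2$. Under the uniform prior on signs, every estimator thus gets each sign wrong with probability at least $1/4$. Each wrong sign contributes at least $\tau^2/4$ to the squared error. Hence $\mathfrak M\ge d\tau^2/16$.

### C.2 The Robust Term

If $n\bar\rho^q<1$, then $\Delta^2\le\min\{1,1/(\lambda n)\}$ and Section C.1 suffices. Assume $n\bar\rho^q\ge1$.

**Parameters.** Let $\varepsilon=10^{-5}$. Put $(m,v)=(\varepsilon\bar\rho^p,1)$ if $p\le2$, and $(m,v)=(\varepsilon,\bar\rho)$ if $p>2$. In both cases $mv^p=\varepsilon\bar\rho^p$ and $mv^2=\varepsilon\bar\rho^q$. Define
$$
R=\frac1{\varepsilon\lambda},\qquad k=\varepsilon\lambda\Delta,\qquad c_0=(\sqrt2k)^p,\qquad\chi=\frac{k^2}{\lambda mv},\qquad h=m\chi v^p=\frac{k^2v^{p-1}}\lambda.
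$$
The definition of $\Delta$ and the inequality $nm\ge\varepsilon$ give
$$
k\le\varepsilon\min\{\lambda,\bar\rho\}\le\varepsilon v,\qquad h\le k^2/\lambda\le\varepsilon k,\qquad nm\chi^2\le\varepsilon^3,\qquad\chi\le\varepsilon.\tag{10}
$$

**Prompts.** The prompts form clusters at mutual distance at least $R$.

- The first cluster consists of $s_0=(e_1,0)$, $s_+=((1-k)e_1+ke_2,0)$ and $s_-=((1-k)e_1-ke_2,-\zeta_1)$. Here $\|s_+-s_0\|^p=c_0$, and $\zeta_1>0$ is chosen so that $\|s_--s_0\|^p=c_0+h$.
- The second consists of $s_1=(e_1,R)$ and $s_2=((1-v/40)e_1,R+\zeta_2)$. Here $\zeta_2\in(0,1)$ is chosen so that $\|s_2-s_1\|=v$.
- The remaining clusters are the single prompts $o_0=(0,3R)$ and $o_j=(Le_j,(j+3)R)$ for $1\le j\le d$.

**Two laws.** Take $\theta^o=e_1$. Both laws give probability $1/4$ to $s_0$ and $1/(2d)$ to each $o_j$ with $j\ge1$. The prompt $s_1$ has probability $2m(1+\chi)/\sigma(1)$ under $\mathsf P_{\rm hi}$ and $2m(1-\chi)/\sigma(1)$ under $\mathsf P_{\rm lo}$. Both values are at most $3\varepsilon$. The remaining probability goes to $o_0$.

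Call an observation *active* if its prompt is $s_0$ or $s_1$ and $\iota=1$. The active mass is $m_0=\sigma(1)/8\ge0.09$ at $s_0$, and $m(1\pm\chi)$ at $s_1$. We use the budget
$$
b=m_0c_0+mv^p\in[\varepsilon\bar\rho^p,\bar\rho^p].
$$
Multiplying the metric by $\rho/b^{1/p}\ge1$ turns this ball into the ball of radius $\rho$ and preserves Assumption 3. The resulting diameter is at most $(d+5)R\rho/(\varepsilon\bar\rho)$. We work with the unscaled metric.

A move to a different point is *near* if it preserves both the cluster and $(a^1,a^2,y)$. Otherwise it is *far*, and costs at least $R$.

**Step 1: coverage and localization.** A feasible coupling moves mass at most $1/R=\varepsilon\lambda$ by far moves. The prompts $o_1,\dots,o_d$ contribute $2\lambda I$ to the second moment and admit only far moves. Hence Assumption 2 holds for both laws.

Fix either law. Let $\theta$, $\eta$ and an optimal coupling be given by Lemma 3 at budget $b$. Let $F$ be the expected loss when only this coupling's near moves out of $s_1$ are carried out. Then $F$ is $\lambda/5$-strongly convex and is a sum of functions $F_j$ of single coordinates.

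For $j\ge2$, $F_j$ is even. Also $|F_1'(1)|\le6\varepsilon$, and the prompt $s_0$ ensures $F_1''\ge1/80$. Thus the minimizer of $F$ is within $480\varepsilon$ of $e_1$. By (3) with $G=3$, the remaining moves change the gradient by at most $2\varepsilon\lambda+3\sqrt2k\le7\varepsilon\lambda$. Therefore
$$
\|\theta-e_1\|\le515\varepsilon\le1/4.\tag{11}
$$
In particular, $\theta$ is interior to $\Theta$.

**Step 2: the price.** Define the *yield* of a move as its increase in loss divided by its cost. By Lemma 3, mass goes only to destinations that maximize loss minus $\eta$ times cost. Thus no move of yield below $\eta$ is used, and no mass stays in place if it has a move of yield above $\eta$. If $\eta>0$, the entire budget is spent.

By (11), the yields are as follows.

- Near moves of inactive observations in the support have yield at most $0$.
- Far moves have yield at most $2/R<1/480$.
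- The active near move $s_1\to s_2$ has yield $\eta_1\in[v^{1-p}/480,\ v^{1-p}/32]$.
- The active near move $s_0\to s_+$ has yield at least $k/(18c_0)\ge v^{1-p}/26>\eta_1$.

Let $m_f$ be the mass moved by far moves.

*Under $\mathsf P_{\rm hi}$.* If $\eta<\eta_1$, all active mass moves, at cost at least $b+h$. This is infeasible. If $\eta>\eta_1$, only active near moves out of $s_0$ are possible. They cost at most $m_0(c_0+h)<b$, although the budget must be spent. Hence $\eta=\eta_1$, $m_f=0$, and all active mass at $s_0$ moves.

*Under $\mathsf P_{\rm lo}$.* If $\eta>2/R$, only active near moves are possible. They cost at most $b-h+m_0h<b$, again a contradiction. If $\eta=0$, every observation with $\iota=0$ makes a far move, which is infeasible. Hence $0<\eta\le2/R$, and all active mass moves. Since $c_0,v^p\le1$, the total cost is at least $b-h+m_f(R-1)$. Therefore $m_f\le h$.

**Step 3: separation.** Let $m_\pm$ be the mass sent from $s_0$ to $s_\pm$ by near moves. This mass is active, because $\eta>0$. Put $g_\pm=(1-k)\theta_1\pm k\theta_2$. Stationarity in the second coordinate gives
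$$
\big|\Lambda(\theta_2)+k\big(m_+\phi'(g_+)-m_-\phi'(g_-)\big)\big|\le2m_f.\tag{12}
$$
Here $\Lambda$ is the derivative of the nominal contribution of $o_2$, so $\Lambda(0)=0$ and $\lambda/5\le\Lambda'\le\lambda/2$.

The advantage of destination $s_-$ over $s_+$ is $\phi(g_-)-\phi(g_+)-\eta h$. By the mean value theorem,
$$
m_->0\ \Longrightarrow\ \theta_2\ge\frac{\eta h}{2k},\qquad\qquad m_+>0\ \Longrightarrow\ \theta_2\le\frac{9\eta h}{2k}.\tag{13}
$$

*Under $\mathsf P_{\rm hi}$.* If $m_->0$, then (13) gives $\theta_2\ge k/(960\lambda)$. If $m_-=0$, then $m_+=m_0$, and (12) gives $\Lambda(\theta_2)\ge k/100$. In that case $\theta_2\ge k/(50\lambda)$.

*Under $\mathsf P_{\rm lo}$.* If $m_+>0$, then (13) gives $\theta_2\le9k/(\lambda R)\le10\varepsilon k/\lambda$. If $m_+=0$, then (12) gives $\Lambda(\theta_2)\le2h$. In that case $\theta_2\le10h/\lambda\le10\varepsilon k/\lambda$.

The two robust minimizers are therefore at distance at least
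$$
\Big(\frac1{960}-10\varepsilon\Big)\frac k\lambda\ge\frac{\varepsilon\Delta}{2000}.
$$

**Step 4: indistinguishability.** The two laws have the same conditional distribution given the prompt. Their prompt probabilities differ only at $s_1$ and $o_0$, by at most $6m\chi$, and these probabilities are at least $m$. Bounding KL divergence by chi-square divergence and using (10),
$$
{\rm KL}(\mathsf P_{\rm hi}^{\otimes n}\|\mathsf P_{\rm lo}^{\otimes n})\le72nm\chi^2\le1/2.
$$
The total variation distance is at most $1/2$. Under one of the two laws, any estimator therefore has error at least $\varepsilon\Delta/4000$ with probability at least $1/4$. This completes the proof of Theorem 3. ∎

## D Proof of KLDPO Sample Complexity

Put $\theta^*=\theta^{\rm KL}$, $A=K/\tau$ and $h=l(\cdot;\theta^*)/\tau\in[0,A]$. Let $\mathsf Q$ have density $W=e^h/\mathsf P^oe^h\le e^A$ with respect to $\mathsf P^o$. The pair $(\theta^*,\tau)$ jointly minimizes the smooth objective in (1). Its first-order conditions are
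$$
{\rm KL}(\mathsf Q\|\mathsf P^o)=\rho,\qquad\langle\mathsf Q\nabla l(z;\theta^*),\theta-\theta^*\rangle\ge0\quad(\theta\in\Theta).
$$
In particular, $\rho\le A$.

Let $Y=(\nabla l(z;\theta^*)/\beta,\ XX^\top)$, regarded as a Euclidean vector, so that $\|Y\|\le5$. We claim that, with probability at least $1-\delta$, some worst-case law $\hat{\mathsf Q}$ for $\mathcal L_n^{\rm KL}(\theta^*;\rho)$ satisfies
$$
\|\hat{\mathsf Q}Y-\mathsf QY\|\le\zeta:=Ce^{4A}\sqrt{t/n}.\tag{14}
$$

**The claim implies the theorem.** With $u=\theta_n^{\rm KL}-\theta^*$,
$$
0\ge\hat{\mathsf Q}[l(z;\theta_n^{\rm KL})-l(z;\theta^*)]\ge-\beta\zeta\|u\|+\frac\gamma2(\lambda-\zeta)\|u\|^2.
$$
If $\zeta\le\lambda/2$, then $\|u\|\le4\beta\zeta/(\gamma\lambda)$. Otherwise the same bound follows from $\|u\|\le2B\le\beta/(2\gamma)$.

**Proof of the claim.** Put $\epsilon=e^A\sqrt{t/n}$. We may assume that $\epsilon$ is below a small universal constant, since otherwise (14) is trivial. Let $\varphi(x)=x\log x-x+1$, which lies in $[0,(x-1)^2]$. Then $\mathsf P^o\varphi(W)=\rho$ and $\varphi(W)\le e^{2A}$. Write $\bar W=\mathsf P_n^oW$. By Section A.3, with probability at least $1-5e^{-t}$, each of
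$$
|\bar W-1|,\qquad\|\mathsf P_n^oY-\mathsf P^oY\|,\qquad\|\mathsf P_n^o(WY)-\mathsf QY\|,\qquad\big|\sqrt{\mathsf P_n^o\varphi(W)}-\sqrt\rho\big|
$$
is at most $C\epsilon$. The last bound uses Bernstein's inequality with variance at most $e^{2A}\rho$.

For $s\in[0,2]$, define $\mathsf Q_s\propto e^{sh}\mathsf P_n^o$, $k(s)={\rm KL}(\mathsf Q_s\|\mathsf P_n^o)$ and $v(s)={\rm Var}_{\mathsf Q_s}(h)$. Since $k(1)=(\mathsf P_n^o\varphi(W)-\varphi(\bar W))/\bar W$, the preceding bounds give
$$
\|\mathsf Q_1Y-\mathsf QY\|\le C\epsilon,\qquad|\sqrt{k(1)}-\sqrt\rho|\le C(1+\sqrt\rho)\epsilon\le Ce^A\epsilon.\tag{15}
$$

We have $k'(s)=sv(s)$. For $s'\le s\le2$, the density $d\mathsf Q_{s'}/d\mathsf Q_s$ is at most $e^{2A}$, so $v(s')\le e^{2A}v(s)$. Integrating gives $k(s)\le e^{2A}s^2v(s)/2$. Hence, on $(0,2]$,
$$
(\sqrt k)'\ge e^{-A}\sqrt{v/2}\ge e^{-2A}\sqrt k/s.\tag{16}
$$
If $h$ is constant on the sample, all three terms vanish.

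*Case $k(2)\ge\rho$.* Choose $s\in(0,2]$ with $k(s)=\rho$. Every feasible $\mathsf Q'$ satisfies $s\mathsf Q'h\le\rho+\log\mathsf P_n^oe^{sh}=s\mathsf Q_sh$, so $\mathsf Q_s$ is a worst-case law. Moreover, $\|\frac d{ds}\mathsf Q_sY\|=\|{\rm Cov}_{\mathsf Q_s}(h,Y)\|\le5\sqrt{v(s)}$. By (16),
$$
\|\mathsf Q_sY-\mathsf Q_1Y\|\le Ce^A|\sqrt\rho-\sqrt{k(1)}|.
$$
Together with (15), this gives (14).

*Case $k(2)<\rho$.* By (15) and (16),
$$
\tfrac12e^{-2A}\sqrt{k(1)}\le\sqrt{k(2)}-\sqrt{k(1)}\le Ce^A\epsilon.
$$
Thus $\sqrt\rho\le Ce^{3A}\epsilon$. For any worst-case law $\hat{\mathsf Q}$, Pinsker's inequality bounds both $\|\hat{\mathsf Q}Y-\mathsf P_n^oY\|$ and $\|\mathsf QY-\mathsf P^oY\|$ by $C\sqrt\rho$. This again gives (14). ∎

## E Limitations

The results concern exact minimizers over log-linear policies under uniform coverage. They do not cover neural policies or the approximate objectives used in large-scale training. Theorem 3 fixes $\beta$ and $B$, and we do not claim that the dependence on these two parameters, or the exponential constant in Theorem 4, is sharp. As is usual for minimax bounds, the hard instances depend on $n$. We do not determine the slowest rate possible for a single fixed instance at an exceptional radius.
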